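# With Small Memory, Matching LOL Takes Exactly $d$ Passes in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Optimal Low-rank embedding (LOL) projects two classes onto their mean difference and $d-1$ leading eigenvectors. It was designed for data that live on disk. We determine how many times the rows of such a data set must be scanned to match the Chernoff information of LOL, with the sample moments treated as the parameters. Exactly $d$ passes suffice on every data set, storing $d$ vectors and computing no eigenvectors. One pass fewer can lose everything. We construct data sets with $n$ points and $p\ge n$ features on which LOL has information at least $1/\varepsilon$, while any algorithm with $d-1$ passes and $cn^2/d^3$ bits of memory obtains at most $\varepsilon$ with probability $0.9$. This holds even if it outputs $cn/d$ dimensions. If the rows are shuffled once, it still holds with $cn^2/d^5$ bits and $cn/d^2$ dimensions. The hard data have condition number at least exponential in $d$, and ill conditioning is needed: $O(\log p\kappa)$ passes retain 99% of LOL's information when the LOL-embedded data have condition number $\kappa$.

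---

A dimensionality reduction method for large data has to preserve the class signal and be cheap to compute. Vogelstein, Tang, Zheng, Burns and Maggioni [1] offer LOL as a method that does both. They prove that, for two Gaussian classes with known parameters, it retains at least as much Chernoff information as class-centered PCA. They implement it in semi-external memory, where the data stay on disk and a few vectors stay in RAM, and they put its cost at $O(npd)$ operations. They also propose a faster variant, LAL, which replaces the eigenvectors by random directions and matched LOL in a simulation with spherical noise.

This leaves open how far the computation can be shortened without giving up the statistical performance. Lower bounds for computing eigenvectors do not settle the matter, because a competitor need not compute them. Lower bounds for finding Fisher's discriminant do not settle it either, because LOL itself may be far from that discriminant. One needs data on which LOL succeeds and every faster method fails.

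We construct such data, and we give an algorithm whose number of passes meets the lower bound exactly. The lower bound counts bits of memory and allows arbitrary computation. It therefore covers sketches, stochastic gradient updates and nonlinear methods, as well as matrix–vector products.

## Results

### The Problem

A data set has $n$ labeled rows in $\mathbb R^p$, from two classes, with $L$-bit fixed-point entries. Let $\delta$ be the difference of the class means. Let $\Sigma$ be the class-centered sample covariance, with divisor $n$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Write $\mathrm{LOL}_d$ for the span of $\delta$ and the top $d-1$ eigenvectors, with ties broken arbitrarily.

The quality of a subspace $W$ is

$$\mathcal C(W)=\frac18\sup_{w\in W}J(w),\qquad J(w)=2w^\top\delta-w^\top\Sigma w .$$

When $\Sigma$ is positive definite on $W$, this equals $\frac18\max_{0\neq w\in W}(w^\top\delta)^2/w^\top\Sigma w$. It is the Chernoff information between the two fitted Gaussians after projection onto $W$ [1, Lemma 6]. With equal priors, their Bayes error is $\Phi(-\sqrt{2\mathcal C(W)})$.

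An algorithm scans the read-only rows several times, always in the same order. Between rows it keeps $s$ bits. It has unlimited computation and free random bits, and its output is any function of its final state and those bits. We call the data *shuffled* if the order is a uniformly random permutation, independent of the data.

### Geometric Intuition

Suppose that $\Sigma$ has a direction $z$ of very small variance, and that $\delta$ is a combination of $z$ and the top $d-1$ eigenvectors. Then $\mathrm{LOL}_d$ contains $z$ and separates the classes very well. A direction that misses $z$ even slightly picks up enough variance to drown the signal.

We spread $z$ over $d$ blocks of features, so that its pieces point along unit vectors $v_1,\dots,v_d$ with $v_j=Q_jv_{j-1}$. Each rotation $Q_j$ is encoded in its own group of rows and is too large to remember. The eigenvectors are chosen so that their pieces cancel in $\delta$ on every block but the first. One pass then reveals $v_1$, the next reveals $v_2$, and so on. The appendices make this precise.

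### Computational Theory

The upper bound uses the partial least squares subspace $\mathcal K_d=\operatorname{span}(\delta,\Sigma\delta,\dots,\Sigma^{d-1}\delta)$.

**Theorem 1.** *For every data set and every $d\le p$, $\mathcal C(\mathcal K_d)\ge\mathcal C(\mathrm{LOL}_d)$. The subspace $\mathcal K_d$ can be computed exactly in $d$ passes, with $O(npd)$ arithmetic operations and $O(pd^2(L+\log np))$ bits.*

The main result says that the last of these passes cannot be saved.

**Theorem 2.** *There are universal constants $c,C>0$ for which the following holds. Let $d\ge2$ and $0<\varepsilon<1$. Put $h=1$ for a worst-case order and $h=d$ for shuffled data. Suppose $n\le p$ and $n^2\ge h^2d^3/c$. Then there is a distribution on $n\times p$ data sets with two properties.*

1. *Every data set in its support has $\mathcal C(\mathrm{LOL}_d)\ge1/\varepsilon$. Moreover, $\delta$ lies in the range of $\Sigma$, the rank of $\Sigma$ is at least $n/4$, and its nonzero eigenvalues have ratio at most $\kappa_0=(2h)^{Cd}/\varepsilon^2$. The entries have $O(\log n\kappa_0)$ bits.*
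2. *If an algorithm makes at most $d-1$ passes, keeps at most $cn^2/(h^2d^3)$ bits, and outputs a subspace $W$ of dimension at most $cn/(hd)$, then $\mathcal C(W)\le\varepsilon$ with probability at least $0.9$.*

In words, the fitted Gaussians can be classified with error at most $e^{-1/\varepsilon}$ after LOL, and only with error at least $\frac12-\sqrt\varepsilon$ after the competitor.

For example, take $p=n$ and fix $d$ and $\varepsilon$. The number of passes needed is exactly $d$ for every memory size from order $n\log n$ to a small multiple of $n^2$ bits. For large $n$, the two theorems have a common memory range for all $2\le d\le n^{1/9}$, in either order model.

The case $d=2$, $p=n$ applies to LAL, whose subspace is found in one pass. Appending even $cn/2$ random directions to $\delta$ can leave the error near chance, on data where appending one eigenvector makes it near zero.

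### The Role of Conditioning

Call a data set *$\kappa$-conditioned* if $\Sigma\ne0$ and $w^\top\Sigma w\ge\lambda_1\|w\|^2/\kappa$ for all $w\in\mathrm{LOL}_d$. For $d\ge 2$ this restricts only the covariance of the embedded data, and $\Sigma$ may be singular.

**Theorem 3.** *Let $2\le d\le p$, and let $\kappa$ exceed a universal constant.*

1. *Given $\kappa$ and $0<\varepsilon<1$, an algorithm with $q=O(\log(p\kappa/\varepsilon))$ passes and $O(pq(d+q)(L+\log np))$ bits finds a line $W$ with $\mathcal C(W)\ge(1-\varepsilon)\,\mathcal C(\mathrm{LOL}_d)$. It succeeds with probability at least $0.9$ on every $\kappa$-conditioned data set.*
2. *Let $n\le p$ and $n^2\ge d^3/c$. Consider an algorithm with at most $cn^2/d^3$ bits and output dimension at most $cn/d$. Suppose it retains half of $\mathcal C(\mathrm{LOL}_d)$ with probability at least $0.9$ on every $\kappa$-conditioned data set with $O(\log n\kappa)$-bit entries, in every order. Then it makes $\Omega(\min\{d,\log\kappa\})$ passes.*

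Thus, for $\kappa\ge p$ and memory sizes at which the upper and lower bounds both apply, retaining half of LOL's information takes $\Theta(\min\{d,\log\kappa\})$ passes.

## Discussion

The information that LOL retains can be obtained in $O(npd)$ operations on every data set, with no eigengap assumption. In the model above, the $d$ scans behind that count are unavoidable, even for a competitor content with a small fixed fraction of the information.

The lower bound has three limits. It concerns constructed data and their sample moments, not independent Gaussian samples. It assumes row-wise scans in one order. Its memory threshold is of order $n^2$, so it says nothing when an $n\times n$ matrix fits in RAM, as it does in the experiments of [1] with $n=2000$.

**Related Work.** That partial least squares fits at least as well as principal component regression is due to de Jong [2]. Theorem 1 extends the comparison to LOL using the classical polynomial that removes outlying eigenvalues in conjugate gradient analysis [3]. The algorithm in Theorem 3 combines a Krylov space with randomized subspace iteration [4], in the spirit of [5].

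The closest lower bounds we know are for a single pass. Dagan, Kur and Shamir [6] prove quadratic memory bounds for regression and linear separators. Price and Xun [7] do so for the top eigenvector, and Kacham and Woodruff [8] study random order. Bounds for many iterations of a linear solver are known when access is through matrix–vector products [9–11], or under structural restrictions on the iterates [12]. Quadratic bounds for constantly many passes are known for parity learning [13]. Theorem 2 gives an exact pass count, which may grow polynomially with $n$, for unrestricted computation on shuffled real data. Its benchmark is LOL, which is weaker than the optimal discriminant.

The proof borrows three ideas. Round-by-round pointer chasing comes from [14, 15], with random-order versions in [16]. Tridiagonal hard instances are standard in optimization; see [12]. Charging a memory state against many robustly independent vectors appears in [17]. The step specific to LOL is to make the hard chain solvable by $d-1$ leading eigenvectors (Lemmas 2 and 5).

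**Next Steps.** We do not know the exact pass count for algorithms that choose which row to read next, or that reshuffle before every pass. The best powers of $d$ in the memory bounds, and the dependence on $\kappa$ when $\log\kappa=o(\log p)$, also remain to be determined.

## A. Theoretical Background

Matrix norms are operator norms unless marked otherwise. We use three standard facts.

* **(F1)** [18] For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $\sigma_{\min}<\sqrt a-\sqrt b-x$ and $\sigma_{\max}>\sqrt a+\sqrt b+x$ has probability at most $e^{-x^2/2}$.
* **(F2)** [19] A hypergeometric variable with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$.
* **(F3)** [20] Let $P,P'$ project onto the top $k$ eigenvectors of symmetric matrices $\Sigma,\Sigma'$. If $g=\lambda_k(\Sigma')-\lambda_{k+1}(\Sigma)>0$, then $\|P-P'\|\le\|\Sigma-\Sigma'\|/g$.

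## B. Projections That Match LOL

Work in an eigenbasis of $\Sigma$ whose first $d-1$ vectors are those used by LOL. Then $J(w)=\sum_iJ_i(w_i)$, where $J_i(x)=2\delta_ix-\lambda_ix^2$. Call the coordinates $i<d$ the *head* and the others the *tail*. The tail of any vector in $\mathrm{LOL}_d$ is a multiple of the tail of $\delta$.

**Lemma 1.** *Let $f$ be a polynomial with $f(0)=1$, $f'(0)\le0$ and $|f(\lambda_i)|\le1$ for $i\ge d$. For $\theta\in\mathbb R$ put $r(x)=(1-\theta x)f(x)$ and $g(x)=(1-r(x))/x$. Then $J_i(g(\lambda_i)\delta_i)\ge J_i(\theta\delta_i)$ for all $i\ge d$.*

*Proof.* If $\lambda_i>0$, the two sides are $\delta_i^2(1-r(\lambda_i)^2)/\lambda_i$ and $\delta_i^2(1-(1-\theta\lambda_i)^2)/\lambda_i$. If $\lambda_i=0$, they are $2(\theta-f'(0))\delta_i^2$ and $2\theta\delta_i^2$. ∎

### B.1 Proof of Theorem 1

The case $d=1$ is trivial. If $\lambda_{d-1}=0$, then $\Sigma$ has at most $d-1$ distinct eigenvalues. So $\mathcal K_d$ contains the projection of $\delta$ onto each eigenspace, and $\mathcal C(\mathcal K_d)=\mathcal C(\mathbb R^p)$.

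Otherwise, take $w\in\mathrm{LOL}_d$ with $w_i=\theta\delta_i$ on the tail. Apply Lemma 1 with $f(x)=\prod_{i<d}(1-x/\lambda_i)$. The vector $g(\Sigma)\delta$ lies in $\mathcal K_d$. Its head coordinates are $\delta_i/\lambda_i$, which maximize $J_i$. Hence $J(g(\Sigma)\delta)\ge J(w)$.

The first pass computes the class sizes and means $\mu_0,\mu_1$. Each later pass computes one product $\Sigma v=\frac1n\sum_i(x_i-\mu_{y_i})(x_i-\mu_{y_i})^\top v$. After clearing denominators, all stored coordinates are integers of $O(d(L+\log np))$ bits. ∎

### B.2 Proof of Theorem 3, part 1

Let $U$ and $\Lambda$ hold the head eigenvectors and eigenvalues, and put $\lambda=\lambda_{d-1}$. Let $\bar\delta$ be the tail of $\delta$. Put $\theta=\|\bar\delta\|^2/\bar\delta^\top\Sigma\bar\delta$, or $\theta=1/\lambda$ if $\bar\delta=0$. The conditioning assumption gives $1/\lambda\le\theta\le\kappa/\lambda_1$, so

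$$8\,\mathcal C(\mathrm{LOL}_d)=\sum_{i<d}\frac{\delta_i^2}{\lambda_i}+\theta\|\bar\delta\|^2\ \ge\ \frac{\|\delta\|^2}{\lambda_1}\ \ge\ \frac{\theta\|\delta\|^2}{\kappa}.\tag{1}$$

Draw a standard Gaussian $p\times(d-1)$ matrix $G$. With probability at least $0.95$, $\|G\|_F^2\le20p^2$. Each row of $(U^\top G)^{-1}$ has norm distributed as $1/|N(0,1)|$, so $\|(U^\top G)^{-1}\|\le20p^{3/2}$ with probability at least $0.95$. Round the entries of $G$ to accuracy $1/(40p^3)$. On both events, the rounded matrix satisfies

$$\Gamma:=\|G(U^\top G)^{-1}\|\le250p^{5/2}.$$

Take $k=\lceil\log_2(750p^{5/2}\kappa^2/\varepsilon)\rceil$. In $k+2$ passes compute $\delta,\dots,\Sigma^k\delta$ and $\Sigma^{k+1}G$. Use Lemma 1 with $f(x)=(1-x/(2\lambda))^k$. The span of the computed vectors contains

$$w=g(\Sigma)\delta+\Sigma^{k+1}G(U^\top G)^{-1}\Lambda^{-k-2}r(\Lambda)U^\top\delta .$$

The head coordinates of $w$ are exactly $\delta_i/\lambda_i$. Let $e$ be the tail of the second summand. For $x\ge\lambda$,

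$$\lambda^{k+1}x^{-k-2}|r(x)|\le\theta\,\frac\lambda x\,\Big|\frac\lambda x-\frac12\Big|^k\le\theta2^{-k}.$$

Hence $\|e\|\le\Gamma\theta2^{-k}\|\delta\|$. On $[0,\lambda]$ we have $|r|\le\theta\lambda\le\kappa$. Lemma 1 and $\Gamma2^{-k}\le1$ now give

$$J(w)\ge8\,\mathcal C(\mathrm{LOL}_d)+2e^\top r(\Sigma)\bar\delta-e^\top\Sigma e\ge8\,\mathcal C(\mathrm{LOL}_d)-3\kappa\Gamma2^{-k}\theta\|\delta\|^2 .$$

By (1), the relative loss is at most $3\kappa^2\Gamma2^{-k}\le\varepsilon$.

One more pass multiplies the spanning vectors by $\Sigma$, which determines a best line in their span. The algorithm stores $O(d+k)$ vectors exactly, with $O(k(L+\log np))$ bits per coordinate. ∎

## C. A Small Problem That LOL Solves

Fix $d\ge2$ and put $K=200^d$. Let $B$ be the $d\times d$ tridiagonal matrix with $3$ on the diagonal and $1/2$ beside it. Its eigenvalues lie in $(2,4)$.

**Lemma 2.** *There are a symmetric $2d\times2d$ matrix*

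$$H=\begin{pmatrix}F&be_1^\top\\ e_1b^\top&B\end{pmatrix}$$

*and unit vectors $z,\xi\in\mathbb R^{2d}$ with the following properties.*

1. *$Hz=0$. Of the other eigenvalues, $d-1$ lie in $(6,7)$ and $d$ lie in $(1.9,4.1)$.*
2. *$\xi$ lies in the span of $z$ and the top $d-1$ eigenvectors, and its last $d-1$ coordinates vanish.*
3. *$|\xi^\top z|\ge1/K$ and $|z_{2d}|\ge1/K$.*

*Proof.* Let $\omega_0=0$, let $\omega_i=6+i/d$ for $1\le i<d$, and put $\Omega=\operatorname{diag}(\omega_i)$ and $\eta=1/(100\sqrt d)$. Let $Y$ have columns $\eta(\omega_iI-B)^{-1}e_1$. Then $\|Y\|\le1/200$ and $Y\Omega-BY=\eta e_1\mathbf 1^\top$. Define

$$A=(I-Y^\top Y)^{1/2},\quad Z=\binom AY,\quad b=\eta A^{-1}\mathbf 1,\quad F=(A\Omega-be_1^\top Y)A^{-1}.$$

The columns of $Z$ are orthonormal, and direct multiplication gives $HZ=Z\Omega$. The matrix $F$ is symmetric because

$$AFA=\Omega-Y^\top Y\Omega-\Omega Y^\top Y+Y^\top BY .$$

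Since $\|A^{-1}-I\|\le\|Y\|^2$, this identity also gives $\|F-\Omega\|\le40\|Y\|^2$. As $\|b\|\le0.011$, we get $\|H-\Omega\oplus B\|\le0.02$. Weyl's inequality proves property 1, with $z$ the column of $Z$ belonging to $\omega_0$.

Let $\chi(x)=\det(xI-B)$ and $\psi(x)=\prod_i(x-\omega_i)$. In partial fractions,

$$\frac{\chi(x)}{\psi(x)}=1+\sum_i\frac{r_i}{x-\omega_i},\qquad r_i=\frac{\chi(\omega_i)}{\psi'(\omega_i)} .$$

Substituting $B$ and using $\chi(B)=0$ gives $\sum_ir_i(\omega_iI-B)^{-1}=I$. Hence $Yr=\eta e_1$, and $\xi=Zr/\|r\|$ has property 2.

For property 3, note that $(2/7)^d\le|r_0|\le4^d$. For $i\ge1$ we have $|\chi(\omega_i)|\le5^d$ and

$$|\psi'(\omega_i)|=\frac{\omega_i\,(i-1)!\,(d-1-i)!}{d^{d-2}}\ge\frac{(d-2)!}{(2d)^{d-2}}\ge(2e)^{-d}.$$

So $\|r\|\le\sqrt d\,(10e)^d$, and $|\xi^\top z|=|r_0|/\|r\|\ge1/K$. Finally, Cramer's rule gives $|z_{2d}|=\eta2^{1-d}/\det B\ge\eta8^{-d}\ge1/K$. ∎

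## D. Following a Vector Through Unknown Rotations

For $\|x\|\le1$ and a subspace $W$, put $\ell(x,W)=-\log\operatorname{dist}(x,W)^2\in[0,\infty]$. A large value means that $W$ nearly contains $x$. Fix an integer $t\ge1$.

Let $g$ be uniform on the unit sphere of a space of dimension at least $7t$, and let $W$ be a subspace of dimension at most $2t$. Then

$$\mathbb E\,e^{t\,\ell(g,W)}\le2^t.\tag{2}$$

To see this, enlarge $W$ to dimension $2t$. The squared distance then has the $\operatorname{Beta}(a,t)$ law with $a\ge2t$, so the left side equals $\prod_{i=0}^{t-1}(a+i)/(a-t+i)$.

**Lemma 3.** *Let $(u,W)$ be a random pair, with $u$ in the unit ball of $\mathbb R^{8t}$ and $\dim W\le2t$. Let $O$ be an independent orthogonal matrix whose density with respect to Haar measure is at most $e^D$. Let $E$ be the span of $t-1$ independent copies of $u$. Then*

$$\mathbb E\,\ell(Ou,W)\le\mathbb E\,\ell(u,E)+1+D/t^2 .$$

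*Proof.* Assume that the right side is finite. Take independent copies $(u_i,W_i)$ for $1\le i\le t$, all independent of $O$. Let $E_i=\operatorname{span}(u_1,\dots,u_{i-1})$. Let $g_1,\dots,g_t$ be the Gram–Schmidt orthonormalization of the $u_i$, which exists almost surely. Enlarging $W_i$ to $W_i+OE_i$ gives

$$\ell(Ou_i,W_i)\le\ell(u_i,E_i)+N_i,\qquad N_i=\ell(Og_i,\,W_i+OE_i).\tag{3}$$

Suppose for a moment that $O$ is Haar. Condition on all the pairs and on $Og_1,\dots,Og_{i-1}$. This fixes $N_1,\dots,N_{i-1}$ and leaves $Og_i$ uniform on the unit sphere of $(OE_i)^\perp$. Apply (2) to the projection of $W_i$ onto that space, and iterate. The result is $\mathbb E\exp(t\sum_iN_i)\le2^{t^2}$.

Under the actual law of $O$, this expectation is at most $e^D2^{t^2}$. Jensen's inequality gives $\frac1t\mathbb E\sum_iN_i\le1+D/t^2$. Now average (3) over $i$ and use $\mathbb E\,\ell(u_i,E_i)\le\mathbb E\,\ell(u,E)$. ∎

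Next, fix subspaces $V_1,\dots,V_d\subset\mathbb R^m$ of dimension $8t$, with orthogonal projectors $\Pi_j$. Fix orthogonal matrices $M_2,\dots,M_d$ and a number $0<\sigma\le1$. Assume:

> $(*)$ $\|\Pi_1e_1\|\ge\sigma$, and each map $A_j=\Pi_jM_j:V_{j-1}\to V_j$ is invertible with at most $t$ singular values below $\sigma$.

Let $O_1,\dots,O_d$ be independent, with $O_j$ Haar on $V_j$ and equal to the identity on $V_j^\perp$. Put $x_1=O_1e_1$ and $x_j=O_jM_jx_{j-1}$.

**Lemma 4.** *Suppose a deterministic algorithm inspects $O_d,\dots,O_1$ in this order, $d-1$ times over. It keeps $s\le t^2/d$ bits between inspections and outputs a subspace $W\subset\mathbb R^m$ of dimension at most $2t$. Then*

$$\mathbb E\,\ell(x_d,W)\le d\,(2+\log\sigma^{-2}).$$

*Proof.* Cut the $d(d-1)$ inspections into $d$ consecutive phases of $d-1$ inspections each. Phase $j$ inspects $O_{j-1},\dots,O_1,O_d,\dots,O_{j+1}$, so it does not inspect $O_j$.

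Let $T_j$ be the list of memory states through phase $j$, and let $\mathcal F_j=(T_j,O_1,\dots,O_{j-1})$. Put $y_j=\Pi_jx_j$ and $\alpha=2+\log\sigma^{-2}$. We prove by induction that

$$\mathbb E\,\ell(y_j,W')\le j\alpha\tag{4}$$

whenever $W'\subset V_j$ has dimension at most $2t$ and is a function of $\mathcal F_j$ and independent randomness. The lemma follows by taking $j=d$ and $W'=\Pi_dW$.

For $j=1$, the subspace $W'$ is independent of $y_1$, which is uniform on a sphere of radius at least $\sigma$ in $V_1$. So (4) follows from (2) and Jensen's inequality. Now assume (4) for some $j<d$.

*What the states reveal about $O_{j+1}$.* The event $\{T_j=T\}$ is a product $\prod_iR_i(T)$. Here $R_i(T)$ is the set of values of $O_i$ that reproduce the recorded transitions at the inspections of $O_i$. So, given $\mathcal F_j$, the matrices $O_j,\dots,O_d$ are independent, and $O_{j+1}$ is Haar conditioned on $R_{j+1}(T_j)$. Write $e^{-D}$ for the Haar measure of that set.

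Fix all matrices other than $O_{j+1}$. Then $T_j$ is determined by the states that follow inspections of $O_{j+1}$, so it takes at most $2^{ds}$ values. Its level sets are the sets $R_{j+1}(T)$, so the average of $D$ is its entropy. Hence $\mathbb ED\le ds\le t^2$.

*One more rotation.* We have $y_{j+1}=O_{j+1}u$, where

$$u=A_{j+1}y_j+f,\qquad f=\Pi_{j+1}M_{j+1}(I-\Pi_j)x_j .$$

The vector $f$ depends only on $O_1,\dots,O_{j-1}$. Let $W''$ be a subspace allowed in (4) at stage $j+1$. Phase $j+1$ does not inspect $O_{j+1}$, so given $\mathcal F_j$ the pair $(u,W'')$ is independent of $O_{j+1}$. Applying Lemma 3 conditionally and averaging gives

$$\mathbb E\,\ell(y_{j+1},W'')\le\mathbb E\,\ell(u,E)+2 .$$

Here $E$ is spanned by $t-1$ fresh draws from the conditional law of $u$. It is therefore a function of $\mathcal F_j$ and independent randomness.

Let $V'$ be spanned by the right singular vectors for the $t$ smallest singular values of $A_{j+1}$. By $(*)$, $\|A_{j+1}x\|\ge\sigma\operatorname{dist}(x,V')$ for all $x\in V_j$. Therefore

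$$\operatorname{dist}(u,E)\ge\sigma\operatorname{dist}(y_j,W'),\qquad W'=V'+A_{j+1}^{-1}(E+\mathbb Rf).$$

This $W'$ has dimension at most $2t$ and is allowed in (4). Thus $\mathbb E\,\ell(u,E)\le j\alpha+\log\sigma^{-2}$, which completes the induction. ∎

## E. The Hard Data Sets

### E.1 Parameters

Choose an odd integer $m$ with $n/(4d)\le m+1\le n/(2d)$, and put $t=\lfloor m/(32h)\rfloor$. The hypothesis of Theorem 2 gives $n/(hd)\ge\sqrt{d/c}$. So, for $c$ small enough,

$$t\ge\frac{n}{256hd}\ge400\log(80d),\qquad \frac{cn^2}{h^2d^3}\le\frac{t^2}d,\qquad\frac{cn}{hd}\le2t .$$

Set

$$\sigma=\frac1{30}\sqrt{\frac tm},\qquad\varrho=(\sigma/e)^{20d},\qquad\gamma=\frac{\sqrt\varepsilon\,\varrho}{K},\qquad\tau=\frac{\varepsilon\gamma^2}{200K^2}.$$

Since $\sigma^{-2}=O(h)$, we have $32/\tau\le\kappa_0$ for a suitable $C$.

Take $H,z,\xi$ from Lemma 2 and write $\gamma\xi=(a_*,x_*e_1)$. The matrix $H+\tau I$ is positive definite. Completing squares, starting from the last coordinate, writes its quadratic form at $(a,x)\in\mathbb R^d\oplus\mathbb R^d$ as

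$$\|Na\|^2+(\alpha_1x_1+b_1^\top a)^2+\sum_{j=2}^d(\alpha_jx_j+\beta_jx_{j-1})^2,\tag{5}$$

for a $d\times d$ matrix $N$, a vector $b_1$, and scalars $\beta_j$ and $\alpha_j>0$. Setting $a=0$, $x_1=1$ and minimizing over $x_2,\dots,x_d$ shows that $\alpha_1^2\ge2$.

### E.2 Construction

Give the classes $n_0=\lfloor n/2\rfloor$ and $n_1=\lceil n/2\rceil$ rows. Let $f_0,f_1\in\mathbb R^n$ be their indicator vectors, scaled to unit length. Put

$$\nu=\sqrt{n_1/n},\qquad\rho=\sqrt{\alpha_1^2+\nu^2x_*^2},\qquad\vartheta=\nu x_*/\rho .$$

Choose $d$ disjoint groups of $m+1$ rows in class 1. We fix the following matrices, each with orthonormal columns.

* For $j\ge2$, the columns of $S_j\in\mathbb R^{n\times m}$ span the vectors supported on group $j$ that sum to zero.
* On group 1, let $o$ be the constant unit vector and $g$ the unit vector with entries $\pm(m+1)^{-1/2}$ of alternating sign. Choose $\varphi$ with $\sin\varphi=\vartheta\sqrt{n_1/(m+1)}$, which is possible because $2\gamma\sqrt d\le1$. The first column of $S_1\in\mathbb R^{n\times m}$ is $g\cos\varphi+o\sin\varphi$. The others span the vectors on group 1 orthogonal to $o$ and $g$. Thus $S_1^\top f_1=\vartheta e_1$.
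* The columns of $R\in\mathbb R^{n\times d}$ are supported on class 0 and orthogonal to $f_0$.

Let $k=(S_1e_1-\vartheta f_1)/\sqrt{1-\vartheta^2}$, a unit vector orthogonal to $f_1$.

Draw independent Haar orthogonal $m\times m$ matrices $Q_1,\dots,Q_d$. Put $v_1=Q_1^\top e_1$ and $v_j=Q_jv_{j-1}$.

We use $d(m+1)$ features and set all others to zero. Write a vector of the active features as $w=(a,w_1,\dots,w_d)\in\mathbb R^d\oplus(\mathbb R^m)^d$. Define the data matrix $X$ by

$$\frac{Xw}{\sqrt n}=RNa+(b_1^\top a)\,k+\nu(a_*^\top a)\,f_1+\rho S_1Q_1w_1+\sum_{j=2}^dS_j(\alpha_jw_j+\beta_jQ_jw_{j-1}).\tag{6}$$

The matrix $Q_j$ enters only through $S_jQ_j$. Let $\iota(a,x)=(a,x_1v_1,\dots,x_dv_d)$, an isometry from $\mathbb R^{2d}$ into the active features.

**Lemma 5.** *The data (6) satisfy $\delta=\gamma\,\iota\xi$ and $\Sigma\iota=\iota(H+\tau I)$. On the active directions orthogonal to the range of $\iota$, the eigenvalues of $\Sigma$ lie in $[2,4.2]$.*

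*Proof.* Write $w_j=x_jv_j+w_j^\perp$ with $w_j^\perp\perp v_j$. Then

$$\rho S_1Q_1w_1=\alpha_1x_1k+\nu x_*x_1f_1+\rho S_1Q_1w_1^\perp .$$

So the component of (6) along $f_0$ is zero, and its component along $f_1$ is $\nu(a_*^\top a+x_*x_1)$. The class means are therefore $0$ and $\gamma\,\iota\xi$.

Class-centering removes the $f_1$ component. The remaining terms are mutually orthogonal, so $w^\top\Sigma w$ equals (5) plus

$$\rho^2\|w_1^\perp\|^2+\sum_{j=2}^d\|\alpha_jw_j^\perp+\beta_jQ_jw_{j-1}^\perp\|^2 .$$

Identify the spaces $v_j^\perp$ with one another through the $Q_j$. Comparison with (5) at $a=0$ shows that this is the quadratic form of $(B+\tau I+\nu^2x_*^2e_1e_1^\top)\otimes I_{m-1}$. Its eigenvalues lie in $[2,4+\tau+\gamma^2]$. ∎

The entries of $X$ are at most $3\sqrt n$ in absolute value. Round each to a binary grid with error at most $\tau^2/(7\sqrt n)$. This gives the final data set, whose entries have $O(\log n\kappa_0)$ bits. Rounding changes $X/\sqrt n$ by at most $\tau^2/7$ in norm, so the new moments satisfy

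$$\|\delta'-\delta\|\le\tau^2,\qquad\|\Sigma'-\Sigma\|\le\tau^2,\qquad\tfrac12\Sigma\preceq\Sigma'\preceq2\Sigma .\tag{7}$$

From now on, $\mathcal C$ and $\mathrm{LOL}_d$ refer to $\delta'$ and $\Sigma'$. The claims in Theorem 2 about range, rank and eigenvalue ratio follow from (7) and Lemmas 2 and 5.

### E.3 LOL succeeds

Let $P$ and $P'$ project onto the top $d-1$ eigenvectors of $\Sigma$ and $\Sigma'$. By Lemmas 2 and 5, $\lambda_{d-1}(\Sigma)\ge6$ and $\lambda_d(\Sigma)\le4.2$. So (F3) gives $\|P-P'\|\le\tau^2$. The same lemmas give $(I-P)\delta=\zeta\,\iota z$ with $|\zeta|\ge\gamma/K$.

The vector $w=(I-P')\delta'$ lies in $\mathrm{LOL}_d$, and

$$\|w-\zeta\,\iota z\|\le2\tau^2\le|\zeta|\sqrt\tau/10 .$$

Hence $w^\top\delta'=\|w\|^2\ge0.8\,\zeta^2$. Since $\|\Sigma\|\le8$, we also have

$$w^\top\Sigma'w\le2(1+\sqrt8/10)^2\zeta^2\tau\le4\zeta^2\tau .$$

Therefore $\mathcal C(\mathrm{LOL}_d)\ge\zeta^2/(50\tau)\ge1/\varepsilon$. This proves part 1 of Theorem 2.

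### E.4 Every shorter computation fails

**Windows.** Cut the reading positions into $d$ consecutive windows of length at least $\lfloor n/d\rfloor$. Number them $d,\dots,1$ in reading order. We want window $j$ to contain a set $I_j$ of $8t+2$ rows of group $j$, half with even index in the group and half with odd index.

When $h=1$, we place all of group $j$ in window $j$. When the data are shuffled, each of the $2d$ relevant counts is hypergeometric with mean at least $m/(3d)\ge2(4t+1)$. By (F2), all the sets $I_j$ exist except with probability $2de^{-t}$.

**Rotations confined to a window.** The range of $S_j$ is a hyperplane among the vectors supported on group $j$. So the vectors $x$ for which $S_jx$ is supported on $I_j$ form a space of dimension at least $8t+1$. Choose an $8t$-dimensional subspace $V_j$ of it, depending only on the order.

For $j=1$, we choose more carefully. Because $I_1$ is balanced, the restriction of $S_1e_1$ to $I_1$ is orthogonal to $o\cos\varphi-g\sin\varphi$. It therefore equals $S_1\bar x$ for some $\bar x$, and

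$$e_1^\top\bar x=\|\bar x\|^2=\frac{8t+2}{m+1}.$$

Choose $V_1$ to contain $\bar x$. Then $\|\Pi_1e_1\|\ge\|\bar x\|\ge\sigma$.

Given the order, we may generate $Q_j=O_jP_j$ with all factors independent. Here $P_j$ is Haar on $\mathbb R^m$, and $O_j$ is Haar on $V_j$ and the identity on $V_j^\perp$. The $Q_j$ are still independent and Haar. The matrix $S_j(O_j-I)P_j$ is supported on the rows $I_j$. Hence, once the order and the $P_j$ are fixed, window $j$ is a function of $O_j$ alone. Entrywise rounding preserves this property.

**Applying Lemma 4.** We have

$$v_d=O_dP_d\cdots O_2\,(P_2P_1^\top)\,O_1^\top e_1 .$$

This is the chain of Appendix D, with $O_1^\top$ in place of $O_1$, with $M_2=P_2P_1^\top$, and with $M_j=P_j$ for $j\ge3$.

We check the rest of $(*)$. Each $A_j$ is distributed as an $8t\times8t$ corner of a Haar matrix, so it is almost surely invertible. Its first $7t$ columns are distributed as $G_0(G^\top G)^{-1/2}$, where $G$ is a standard Gaussian $m\times7t$ matrix and $G_0$ consists of its first $8t$ rows. By (F1), $\sigma_{\min}(G_0)\ge\sqrt t/10$ and $\|G\|\le3\sqrt m$, except with probability $2e^{-t/400}$. When both hold, $A_j$ has at least $7t$ singular values of size at least $\sigma$.

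Altogether, the sets $I_j$ exist and $(*)$ holds except with probability $4de^{-t/400}\le1/20$.

Fix such an order and such matrices $P_j$, and fix the algorithm's random bits. Let $W$ be its output. Discard the inactive features, which does not change $\mathcal C(W)$, and let $W_d$ be the projection of $W$ onto the last block. Lemma 4 and Markov's inequality give

$$\operatorname{dist}(v_d,W_d)\ge\varrho$$

with probability at least $19/20$. Overall, this event has probability at least $0.9$.

**The information in $W$.** On that event,

$$\operatorname{dist}(\iota z,W)\ge|z_{2d}|\,\varrho\ge\varrho/K .$$

So every unit vector $w\in W$ has $1-(w^\top\iota z)^2\ge\varrho^2/K^2$. On the active features, all eigenvalues of $\Sigma$ other than the one belonging to $\iota z$ exceed $1$. By (7), $w^\top\Sigma'w\ge\varrho^2/(2K^2)$, while $|w^\top\delta'|\le2\gamma$. Hence

$$\mathcal C(W)\le\gamma^2K^2/\varrho^2=\varepsilon .$$

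This completes the proof of Theorem 2. ∎

### E.5 Proof of Theorem 3, part 2

Let $d'$ be the largest integer at most $d$ with $4\cdot2^{Cd'}\le\kappa$. Then $d'\ge2$ and $d'=\Omega(\min\{d,\log\kappa\})$. Apply Theorem 2 with $d'$, $h=1$ and $\varepsilon=1/2$.

The covariance of each hard data set has rank at least $n/4\ge d$, and its range contains the mean difference. So $\mathrm{LOL}_d$ lies in that range, and the data set is $\kappa$-conditioned. Also $\mathcal C(\mathrm{LOL}_d)\ge\mathcal C(\mathrm{LOL}_{d'})\ge2$. An algorithm with fewer than $d'$ passes obtains at most $1/2$ with probability at least $0.9$, so it cannot meet the stated guarantee. ∎
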